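# Gradient Descent on Two-Layer ReLU Networks Is Inconsistent on Open Sets of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holzmüller and Steinwart (2022) showed that two-layer ReLU networks with He initialization, trained by gradient descent, are not universally consistent. Their result needs regression lines with intercept exactly zero, almost no input mass near the origin, and fewer neurons than samples. We prove that the failure depends on none of these restrictions. Under a sign condition on the residuals closest to the origin, gradient descent converges with high probability to the linear regression fit, even for intercepts of constant size. Inconsistency follows on open sets of distributions, for every sequence of widths tending to infinity and every stopping rule. For positive inputs, no gap at the origin is needed. For example, the method fails to learn $x^2+t$ from uniform inputs on $[0,1]$ for an interval of values of $t$.

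## 1 Introduction

Let $P$ be a distribution on $\mathbb R\times\mathbb R$. The least-squares risk of a function $f$ and the Bayes risk are
$$R_P(f):=\tfrac12\,\mathbb E_P(y-f(x))^2,\qquad R_P^*:=\inf_f R_P(f).$$
A learning method is *consistent* for $P$ if the risk of its output on $n$ independent samples tends to $R_P^*$ in probability.

Holzmüller and Steinwart (2022), cited below as [HS], found distributions for which standard training of a two-layer ReLU network is inconsistent. Their main theorem concerns networks of width $m$ whose biases start at zero. Besides boundedness and nondegeneracy, it makes two assumptions on the data:

- All inputs have distance $\Omega(m^{-\gamma_{\rm data}})$ from the origin.
- The regression lines of the positive and of the negative inputs have intercepts $O(m^{\gamma_\psi-1})$.

Here $\gamma_{\rm data}+\gamma_\psi<1/2$. The theorem concludes that, with high probability, no kink of the network ever reaches a sample.

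For sampled data, this requires the population intercepts to vanish exactly, a property that arbitrarily small perturbations destroy. The inconsistency results of [HS] also require $m=O(n^{1-\varepsilon})$ and $P(|x|\le t)=O(t^\eta)$ with $\eta>4$. It is therefore natural to ask whether the failure is confined to degenerate distributions.

### 1.1 Contribution

We show that it is not. Our main theorem allows intercepts of a small size that does not depend on $m$, and for positive inputs it needs no lower bound on their distance from the origin. This has three consequences.

1. **Open sets.** Inconsistency holds on a nonempty open set of distributions in the $\infty$-Wasserstein distance. Among distributions on a suitable compact set, it also holds on an open set in total variation.
2. **All widths.** It holds for every sequence $m_n\to\infty$, including the over-parameterized regime.
3. **Uniform inputs.** It occurs for the uniform input distribution on $[0,1]$. There, every continuous target that differs from its regression line at $0$ has an interval of vertical shifts that cannot be learned.

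In exchange, we impose a sign condition on the intercepts and innermost residuals, and we do not treat Leaky ReLU. Our theorem therefore covers a new regime but does not contain that of [HS].

### 1.2 Related Work

Steinwart (2019) observed the difficulties caused by zero biases experimentally. From [HS] we take the setting, the description of the affine part of the network through second moments of the weights, and the separation into fast slopes and slow intercepts. Their proof freezes the activation pattern. In our regime the pattern does change (Remark D.3), and controlling these changes is our main task.

Boursier and Flammarion (2025) prove that gradient flow converges to the least-squares linear fit, at any width, on a family of three-point data sets of positive measure. Their obstruction also involves the signs of the output weights. It arises from early alignment under a small initialization, and the result concerns the training loss. That kinks can be held at samples was noted by Maennel et al. (2018) and Williams et al. (2019).

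Do et al. (2025) prove non-convergence to the optimal risk with positive probability for fixed architectures, and with high probability for sufficiently deep ones. On the positive side, Drews and Kohler (2024) obtain universal consistency for gradient descent with a specially designed architecture and initialization.

Sections 2 and 3 describe the training method and the mechanism of failure. Section 4 states the main theorem, Sections 5 and 6 apply it, and Section 7 outlines the proof. The full proofs are in the appendix.

## 2 Neural Network Architecture and Training

Let $\varphi(z)=\max\{z,0\}$, with the convention $\varphi'(0)=0$. A network of width $m$ with parameters $W=(a,b,c,w)$ computes
$$f_W(x)=c+\sum_{i=1}^m w_i\,\varphi(a_ix+b_i).$$
The point $-b_i/a_i$ is the *kink* of neuron $i$.

**Assumption 1 (Initialization).** We have $b_{i,0}=c_0=0$, and the weights $a_{i,0}\sim Z_a$ and $w_{i,0}\sim m^{-1/2}Z_w$ are independent of each other and of the data. The random variables $Z_a,Z_w$ have bounded symmetric densities and finite moments of all orders.

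This is the assumption of [HS]. It includes the method of He et al. (2015).

**Assumption 2 (Training).** We identify a data set $D$ with its empirical distribution. For a step size $h>0$, the iterates are $W_{k+1}=W_k-h\nabla_W R_D(f_W)|_{W=W_k}$.

## 3 A Closer Look at the Training Behavior

This section is heuristic. Suppose that the inputs are positive and that their regression line has a small intercept $\psi>0$. To produce this intercept, each bias $b_i$ moves by about $\psi w_i$. Neurons with $w_i>0$ create convex kinks, and these move left, away from the data. Neurons with $w_i<0$ create concave kinks, and these move into the data.

Now suppose that the leftmost samples lie above the regression line, as they do for a strictly convex target. A concave kink among them increases the loss, so the gradient pushes it back. These samples act as a *wall*. Convex kinks would improve the fit, but they have moved away.

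For inputs of both signs, the same picture applies if the residuals and the intercept on the negative side have the opposite sign. Concave kinks then meet a wall on the right, and convex kinks meet one on the left.

## 4 Main Result

**Definition 3.** A bounded distribution or data set $P$ is *one-sided* if $x>0$ almost surely. It is *two-sided* if both signs of $x$ occur and $|x|$ is bounded away from zero. Its set of *sides* is $\mathcal S=\{1\}$ or $\mathcal S=\{\pm1\}$, respectively. For $\sigma\in\mathcal S$, let
$$M_{P,\sigma}:=\mathbb E_P\left[\begin{pmatrix}x^2&|x|\\ |x|&1\end{pmatrix};\ \sigma x>0\right],$$
where $\mathbb E[g;A]:=\mathbb E[g\mathbf 1_A]$. If these matrices are invertible, let $f_P^{\rm lin}$ be the least-squares fit among functions that are affine on each side. We denote its intercept on side $\sigma$ by $q^{\rm opt}_{P,\sigma}$, and its signed residual by
$$e_P(x,y):=\operatorname{sgn}(x)\,\big(y-f_P^{\rm lin}(x)\big).$$

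**Theorem 4.** For every $K\ge1$ there are $\psi_0,C_{\rm lr},C_1>0$, depending only on $K$ and the laws of $Z_a,Z_w$, with the following property. Let $\psi\in(0,\psi_0]$, let $\gamma\in(0,1/2)$, and let $F$ be a nondecreasing function with $F(0+)=0$. Let $D$ be a one-sided or two-sided data set of any size such that, for all $\sigma\in\mathcal S$:

- **(a)** All samples satisfy $|x|,|y|\le K$, and $D(|x|\le t)\le F(t)$ for all $t>0$. If $D$ is two-sided, all samples satisfy $|x|\ge1/K$.
- **(b)** $\lambda_{\min}(M_{D,\sigma})\ge1/K$.
- **(c)** There is $\tau_\sigma\le K$ with $D(0<\sigma x\le\tau_\sigma-1/K)\ge1/K$ and
$$\mathbb E_D\big[(e_D-1/K)\,|x|^j;\ 0<\sigma x\le t\big]\ge0\qquad\text{for } t\le\tau_\sigma,\ j\in\{0,1\}.$$
- **(d)** $\psi/K\le\sigma q^{\rm opt}_{D,\sigma}\le\psi$.

Then, for all $m\ge1$ and $0<h\le C_{\rm lr}/m$, the following hold with probability at least $1-C_2m^{-\gamma}$, where $C_2$ depends only on $K,\psi,\gamma,F$ and the laws of $Z_a,Z_w$.

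- **(i)** For all $k$ and $\sigma\in\mathcal S$, the function $f_{W_k}$ is affine on $\sigma[\tau_\sigma,K]$.
- **(ii)** For all $k$ and $\sigma\in\mathcal S$, it is uniformly within $C_1m^{-1/4}$ of an affine function on $\sigma[m^{-1/4},K]$.
- **(iii)** The iterates converge to some $W_\infty$, and $f_{W_\infty}=f_D^{\rm lin}$ at every sample.

We call $\bigcup_\sigma\sigma(0,\tau_\sigma]$ the *wall*. The displayed inequality in (c) holds in particular if $e_D\ge1/K$ at every sample in the wall. No shape condition is imposed outside the wall. The function $F$ only prevents the inputs from concentrating at $0$, and neither $\psi_0$ nor $C_{\rm lr}$ depends on it.

## 5 Over-parameterization

Let $P_\psi$ be the image of a distribution or data set $P$ under
$$(x,y)\mapsto\big(x,\ y-q^{\rm opt}_{P,\operatorname{sgn}x}+\psi\operatorname{sgn}x\big).$$
This shift makes the intercepts equal to $\sigma\psi$ and leaves the residuals unchanged.

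**Corollary 5.** Let $D$ be a one-sided or two-sided data set with $n$ distinct inputs and invertible matrices $M_{D,\sigma}$. Suppose that $e_D>0$ at the sample closest to $0$ on each side. For every sufficiently small $\psi>0$, Theorem 4 applies to all data sets in a neighborhood of $D_\psi$ in $(\mathbb R^2)^n$. On these data sets, the training loss converges to a positive value with probability $1-O(m^{-\gamma})$.

*Proof.* Choose $\tau_\sigma$ strictly between the two smallest values of $|x|$ on side $\sigma$. For a large $K$ that does not depend on $\psi\le1$, conditions (a)–(d) hold near $D_\psi$, with $2\psi$ in place of $\psi$. Now apply (iii). ∎

Networks of width $m\ge n$ can interpolate these data sets. The corresponding result in [HS, Section 5] requires zero intercepts, so it covers only a Lebesgue null set.

## 6 Inconsistency

**Assumption 6.** The bounded distribution $P$ is one-sided or two-sided, the matrices $M_{P,\sigma}$ are invertible, and one of the following holds.

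- **(A)** There are $e_0>0$ and $\tau_\sigma$ such that, on each side, $P(0<\sigma x<\tau_\sigma)>0$ and $e_P\ge e_0$ almost surely on $\{0<\sigma x\le\tau_\sigma\}$.
- **(B)** On each side, the essential infimum $\delta_\sigma$ of $|x|$ satisfies $\mathbb E_P[e_P;\,x=\sigma\delta_\sigma]>0$.

In case (A), neighborhoods refer to the $\infty$-Wasserstein distance. If $P$ is one-sided, they are taken among one-sided distributions, which is no restriction when $0$ lies outside the support of $x$.

In case (B), neighborhoods refer to total variation among distributions on $\bigcup_\sigma\sigma[\delta_\sigma,K_0]\times[-K_0,K_0]$. Here $K_0$ is any fixed bound for the supports of the $P_\psi$ with $0<\psi\le1$.

**Theorem 7.** Under Assumption 6, there are $\psi_1,C_{\rm lr}>0$ such that, for each $\psi\in(0,\psi_1]$, every $Q$ in a neighborhood of $P_\psi$ has the following properties. First, $R_Q(f_Q^{\rm lin})>R_Q^*$. Second, for all widths $m_n\to\infty$, step sizes $0<h_n\le C_{\rm lr}/m_n$ and $\eta>0$, training on $n$ independent samples from $Q$ satisfies
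$$\Pr\Big(\inf_{k\ge0}R_Q(f_{W_k})\ge R_Q(f_Q^{\rm lin})-\eta\Big)\to1 .$$
In particular, the method is inconsistent for $Q$ under every stopping rule.

The proof is in Appendix E.

**Corollary 8.** Let $x>0$ be a bounded, nonconstant random variable, and let $x_0\ge0$ be the minimum of its support. Let $g$ be continuous with regression line $g^{\rm lin}$. Let $\xi$ satisfy $\mathbb E[\xi\mid x]=0$ and
$$\|\xi\|_\infty<|g(x_0)-g^{\rm lin}(x_0)|.$$
Then the conclusion of Theorem 7 holds for $y=g(x)+t+\xi$, for all $t$ in a nonempty open interval.

*Proof.* Changing the signs of $y$, $w$ and $c$ preserves the training rule and the law of $W_0$. We may thus assume $g(x_0)>g^{\rm lin}(x_0)$. Then (A) holds by continuity. ∎

**Example 9.** For $x$ uniform on $[0,1]$, the regression line of $x^2$ is $x-1/6$. The method is therefore inconsistent for $y=x^2+1/6+\psi$ for all small $\psi>0$. The same holds with centered noise bounded by a constant below $1/6$.

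## 7 Proof Idea

After a short first phase that fits the slopes, the proof is an induction over time with three parts.

First, the wall can only undo a displacement of a bias that the intercept error has produced. The total force exerted by the wall is therefore bounded by the accumulated intercept error, however often a kink crosses a sample. This shows that the trajectory has finite length.

Second, a kink inside the wall is pushed back, and its input weight grows at the same time. This confines even the neurons whose initial input weight is very small.

Third, when there is no gap at the origin, we must rule out that a kink inside the data changes from concave to convex. Small output weights do change sign during training. We show that their common drift is downward, up to a controlled error. A neuron whose output weight is near zero must then have had a positive one earlier, and so its kink lies outside the data.

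## 8 Conclusion

The inconsistency caused by zero bias initialization survives perturbations of the distribution, over-parameterization, and input mass at the origin. Our threshold $\psi_0$ is not explicit. We leave open the cases of large intercepts, unbounded noise, and inputs with positive density on both sides of the origin.

## Appendix A. Notation and Reformulation of Gradient Descent

The constants $C,\kappa>0$ may change from line to line. They depend only on $K$ and the laws of $Z_a,Z_w$, as do the constants in $O(\cdot)$. We first choose $C_{\rm lr}\le1$ and $\psi_0$ small, and then assume $m\ge m_0(K,\psi,\gamma,F)$. Smaller widths are covered by enlarging $C_2$.

The symbol $o(\cdot)$ refers to $m\to\infty$ for fixed $K,\psi,\gamma,F$. It is uniform in $D$, $h$, the neuron, the time, and the initializations of Lemma B.1. In particular, $o(1)$ can be absorbed into any power of $\psi$. We write $z_\pm=\max\{\pm z,0\}$ and $\Delta z_l=z_{l+1}-z_l$.

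Let $\sigma_i=\operatorname{sgn}a_{i,0}$ and $I_\sigma=\{i:\sigma_i=\sigma\}$. In the one-sided case, neurons in $I_{-1}$ never move and vanish on $(0,\infty)$. We discard them and set all quantities of side $-1$ to zero.

**From now on, $a_i$ and $w_i$ stand for $\sigma_ia_i$ and $\sigma_iw_i$.** Thus $a_{i,0}>0$, and neuron $i$ computes $\sigma_iw_i\varphi(\sigma_ia_ix+b_i)$. We omit indices that are clear from the context.

Write $\langle g\rangle_A=\mathbb E_D[g;A]$ and $\langle g\rangle_\sigma=\langle g\rangle_{\{\sigma x>0\}}$. Define
$$\rho=\operatorname{sgn}(x)(y-f_W(x)),\qquad r_\sigma=\langle\rho|x|\rangle_\sigma,\qquad s_\sigma=\langle\rho\rangle_\sigma .$$
Let $N_i$ be the set of samples at which the activation $\varphi'(\sigma_ia_ix+b_i)$ differs from its initial value $\mathbf 1_{\sigma_ix>0}$. At all times considered below, each neuron will satisfy $a_i>0$ or $N_i=\emptyset$. If $a_i>0$, then $N_i$ consists of the samples between $0$ and the kink $-\sigma_ib_i/a_i$, with the kink included exactly when $b_i<0$. Put
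$$\pi_i=\langle\rho\rangle_{N_i},\qquad \pi_i'=\langle\rho|x|\rangle_{N_i},\qquad J_i=|b_i|\pi_i-a_i\pi_i'.$$
The activation equals $\mathbf 1_{\sigma_ix>0}+\operatorname{sgn}(b_i)\mathbf 1_{N_i}$, and $\operatorname{sgn}x=-\sigma_i\operatorname{sgn}b_i$ on $N_i$. Hence $\Delta c=h(s_1-s_{-1})$, and a neuron in $I_\sigma$ satisfies
$$\Delta a=hw\big(r_\sigma+\operatorname{sgn}(b)\pi'\big),\qquad \Delta b=hw(s_\sigma-\pi),\qquad \Delta w=h\big(ar_\sigma+bs_\sigma-\operatorname{sgn}(b)J\big).\tag{1}$$

On side $\sigma$ we have $\sigma f_W(x)=p_\sigma|x|+q_\sigma+\nu(x)$, where $\nu=\sum_i\nu_i$ and
$$p_\sigma=\sum_{I_\sigma}w_ia_i,\qquad q_\sigma=\sigma c+\sum_{I_\sigma}w_ib_i,\qquad \nu_i(x)=\sigma\sigma_iw_i\,\varphi(-a_i|x|-\sigma\sigma_ib_i).\tag{2}$$
The function $\nu_i$ vanishes at samples outside $N_i$. If $a_i>0$, it is supported between $0$ and the kink, and $|\nu_i|\le|w_ib_i|$.

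Write $\sigma f_D^{\rm lin}(x)=p_\sigma^*|x|+q_\sigma^*$ and $u_\sigma=q_\sigma^*-q_\sigma$. Then $|p^*_\sigma|\le C$ and $q^*_\sigma\in[\psi/K,\psi]$. For $M=M_{D,\sigma}$, the numbers $M_{11}$, $\mu=M_{12}/M_{11}$ and $\lambda=M_{22}-M_{12}^2/M_{11}$ lie in $[\kappa,C]$. The normal equations give
$$r=M_{11}(p^*-p+\mu u)-\langle\nu|x|\rangle_\sigma,\qquad s=\mu r+\lambda u-d,\qquad d:=\langle\nu\,(1-\mu|x|)\rangle_\sigma .\tag{3}$$

Finally, with sums over $I_\sigma$, set
$$A=\sum a^2,\qquad B=\sum ab,\qquad G=\sum(w^2+b^2),$$
$$U=-\sum\operatorname{sgn}(b)\,aJ,\qquad V=\sum(w^2\pi+|b|J),\qquad \chi=\sum\Delta w\,\Delta b .$$
Then (1) yields
$$\Delta p=h(Ar+Bs+U)+\sum(w+\Delta w)\Delta a,\qquad \Delta q_\sigma=h\big((1+G)s_\sigma-s_{-\sigma}+Br-V\big)+\chi.\tag{4}$$

## Appendix B. Initialization and the First Phase

Let $\varepsilon=1/2-\gamma$ and $\zeta=m^{\varepsilon/2-1}$. Note that $h\le\zeta=o(m^{-1/2})$.

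**Lemma B.1.** For a constant $C_\gamma$, the following hold for all $\sigma\in\mathcal S$ with probability at least $1-C_\gamma m^{-\gamma}$.

- **(W1)** $|w_{i,0}|\le m^{1-\varepsilon}a_{i,0}$ for all $i$.
- **(W2)** $\kappa m\le A_{\sigma,0}\le Cm$ and $\kappa\le G_{\sigma,0}\le C$.
- **(W3)** $|p_{\sigma,0}|\le m^{\varepsilon/4}$.
- **(W4)** $\sum_iw_{i,0}^2\mathbf 1\{|w_{i,0}|>\vartheta a_{i,0}\}\le Cm^{-1/2}/\vartheta$ for $\vartheta\in\{1,m^{-1/4}\}$.

*Proof.* The bounded density of $Z_a$ gives $\Pr(a_0<t|w_0|\mid w_0)\le Ct|w_0|$. A union bound proves (W1). The same estimate shows that the sum in (W4) has mean at most $Cm^{-1/2}/\vartheta$ and variance at most $Cm^{-3/2}/\vartheta$. Chebyshev's inequality proves (W4), and also (W2). Finally, $\sqrt m\,p_{\sigma,0}$ is a sum of $m$ centered i.i.d. variables with all moments. Each moment of $p_{\sigma,0}$ is therefore bounded uniformly in $m$, and Markov's inequality gives (W3). ∎

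The rest of the proof of Theorem 4 is deterministic and assumes (W1)–(W4). Give each neuron the scale
$$\omega_i=|w_{i,0}|+m^{-1/2}a_{i,0}.$$
A neuron is *light* if $|w_0|>m^{-1/4}a_0$, and *heavy* otherwise. It is *firm* if $|w_0|\ge4m^{-1/2}a_0$, and *soft* otherwise. Light neurons are firm, and soft neurons are heavy. We have
$$\sum\omega^2\le C,\qquad\sum(a_0+\omega)\omega\le C\sqrt m,\qquad\sum_{\rm light}\omega^2\le Cm^{-1/4},\qquad\zeta\omega\le2m^{-\varepsilon/2}a_0.\tag{5}$$
Let $k_0=\lceil m^{\varepsilon/4-1}/h\rceil$ and $k_1=k_0+\lceil1/h\rceil$.

**Lemma B.2.** At all times $k\le k_0$,
$$|a-a_0|+|b|\le C\zeta\omega,\qquad|w-w_0|\le C\zeta a_0=o(\omega),\qquad|c|+|q|+|\nu|\le C\zeta .$$
Moreover, $|r_{k_0}|\le C\zeta$.

*Proof.* We prove the displayed bounds by induction, together with $|\rho|\le3Km^{\varepsilon/4}$ at all samples. For $k=0$, use (W3).

Suppose the bounds hold before time $k$. Let $w^*$ and $z^*$ be the maxima of $|w|$ and $|a|+|b|$ up to time $k$. Since $hk_0m^{\varepsilon/4}\le2\zeta$, summing the gradient steps gives
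$$|a-a_0|+|b|\le C\zeta w^*,\qquad|w-w_0|\le C\zeta z^*,\qquad|c|\le C\zeta .$$
By (W1), this forces $z^*\le2a_0$ and $w^*\le\omega$. The bounds of the lemma at time $k$ follow, and $a>0$ by (5).

Before time $k$ we have $\kappa m\le A\le Cm$ and $|Bs|+|U|\le Cm^{\varepsilon/4}\sum a|b|\le Cm^{\varepsilon/4}$. With $p^\circ=p^*+\mu q^*$, equation (3) reads $r=M_{11}(p^\circ-p)+O(\zeta)$. For small $C_{\rm lr}$ we have $hM_{11}A\le1$, so (4) gives
$$|p_{l+1}-p^\circ|\le(1-\kappa hm)|p_l-p^\circ|+Chm\zeta .$$
Therefore $|p_k-p^\circ|\le e^{-\kappa hmk}(m^{\varepsilon/4}+C)+C\zeta$. This proves the bound on $\rho$ at time $k$. For $k=k_0$, it also proves the bound on $r$. ∎

## Appendix C. Training Dynamics

A neuron is *tame* at a given time if either $N=\emptyset$, or $a>0$, its kink lies in the wall, and $0<b/w\le\sqrt\psi$.

**Definition C.1.** A time $k\ge k_0$ is *regular* if the following hold for all neurons and sides.

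- **(R1)** $|a_k-a_0|,\ |b_k|,\ |w_k-w_0|\le\omega/4$.
- **(R2)** $|f_{W_k}-f_D^{\rm lin}|\le1/(2K)$ at all samples.
- **(R3)** $h\sum_{l=k_0}^k|s_l|\le\sqrt\psi$ and $h\sum_{l=k_0}^k|r_l|\le\sqrt\psi\,m^{-1/2}$.
- **(R4)** If the neuron is not tame at time $k$, then $k<k_1$ and $0<|b_k|\le m^{-\varepsilon/4}a_k$.
- **(R5)** The sum of $h(|w_l|+|b_l|)\langle1\rangle_{N_l}$ over its non-tame times $l\in[k_0,k]$ is at most $\psi m^{-1/2}\omega$.

Time $k_0$ is regular by Lemma B.2, (3) and (5). The following facts hold at any regular time.

- We have $|\rho|\le C$ and $\kappa m\le A\le Cm$. For small $C_{\rm lr}$, we also have $hM_{11}A\le1$.
- Heavy neurons satisfy $a\ge a_0/2$ and $|b|\le m^{-1/4}a$.
- Firm neurons satisfy $\operatorname{sgn}w=\operatorname{sgn}w_0$ and $|w|\ge\omega/2$.
- In the two-sided case, all neurons are tame, and heavy neurons have $N=\emptyset$.
- In the one-sided case, $N\ne\emptyset$ implies $b<0$.

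Moreover, whenever $N\neq\emptyset$, the kink lies in the wall. Then (c) and (R2) give
$$\frac{\langle1\rangle_N}{2K}\le\pi\le C\langle1\rangle_N,\qquad\frac{\langle|x|\rangle_N}{2K}\le\pi'\le\frac{|b|}a\pi\le K\pi,\qquad0\le J\le|b|\pi.\tag{6}$$
Here $J\ge0$ follows from $J=a\int_0^{|b|/a}\langle\rho\rangle_{N\cap\{|x|\le t\}}\,dt$, and it implies the upper bound on $\pi'$.

**In Lemmas C.2–D.2, we fix $k>k_0$ and assume that $k_0,\dots,k-1$ are regular.** Our goal is to show that $k$ is regular. We abbreviate
$$\textstyle\int z:=h\sum_{l=k_0}^{k-1}z_l,\qquad{\rm TV}(z):=\sum_{l=k_0}^{k-1}|\Delta z_l|,\qquad\Psi:=\psi+\max_\sigma\int|s_\sigma|\le2\sqrt\psi .$$
Pointwise estimates refer to times $k_0\le l<k$ unless stated otherwise.

**Lemma C.2 (Single neurons).** Every neuron satisfies
$$\textstyle\int|w|\pi\le\int|w||s|+o(\omega),\qquad\int(|w|+|b|)\pi\le C\Psi\omega,$$
$$\max_{l\le k}|b_l|+{\rm TV}(b)+{\rm TV}(a)\le C\Psi\omega,\qquad{\rm TV}(w)\le C\sqrt\psi\,\omega .$$
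Heavy neurons satisfy ${\rm TV}(a)=o(\omega)$. In particular, (R1) holds at time $k$.

*Proof.* There is one sign $\varsigma$ such that $\operatorname{sgn}b=\operatorname{sgn}w=\varsigma$ at all tame times with $N\ne\emptyset$. In the one-sided case, $\varsigma=-1$. In the two-sided case, such times occur only for firm neurons, whose $w$ keeps its sign.

Let $j<k$ be the last such time, if there is one. By (1),
$$0<\varsigma b_j=\varsigma b_{k_0}+h\sum_{l=k_0}^{j-1}\varsigma w_ls_l-h\sum_{l=k_0}^{j-1}\varsigma w_l\pi_l .$$
Each tame term in the last sum equals $|w_l|\pi_l$. The non-tame times contribute $o(\omega)$ by (R5), both here and in $\int|w|\pi$. Also $|b_{k_0}|+h|w_j|\pi_j=o(\omega)$. This proves the first bound. The second follows from $|b|\pi\le|w|\pi$ at tame times and from (R5).

The remaining bounds follow by summing (1) and using (6) and (R3). For ${\rm TV}(w)$, note that $\int|ar|\le(a_0+\omega)\sqrt\psi\,m^{-1/2}\le2\sqrt\psi\,\omega$. For heavy neurons, use $\pi'\le m^{-1/4}\pi$. ∎

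By (2) and (6), $|d|\le C\sum_i|w_ib_i|\pi_i$. Summing Lemma C.2 over the neurons with (5) gives
$$\textstyle|B|+|U|+\int|U|\le C\Psi\sqrt m,\qquad\int|d|\le C\Psi^2,\qquad{\rm TV}(u)\le C\Psi,\qquad|G-G_0|\le C\sqrt\psi.\tag{7}$$
A single step satisfies $|\Delta a|+|\Delta b|\le Ch\omega$ and $|\Delta w|\le Ch(a_0+\omega)$. Heavy neurons have $\pi\le CF(m^{-1/4})$. Hence
$$\textstyle|\chi|=o(h),\qquad\sum_l|\chi_l|\le Ch,\qquad V+|d|=o(1).\tag{8}$$

Inserting (3) into (4) gives the recursion $u_{l+1}=\Phi_lu_l+hg_l$ in $\mathbb R^{\mathcal S}$, where
$$\begin{aligned}(\Phi u)_\sigma&=\big(1-h(1+G_\sigma)\lambda_\sigma\big)u_\sigma+h\lambda_{-\sigma}u_{-\sigma},\\ g_\sigma&=V+(1+G)(d-\mu r)-(d-\mu r)_{-\sigma}-Br-\chi/h .\end{aligned}\tag{9}$$
Let $\iota=1$ in the one-sided case and $\iota=0$ in the two-sided case. The matrix $\Phi$ has nonnegative entries, and its column sums are $1-h\lambda_\sigma(G_\sigma+\iota)\le1-\kappa h$. Define a reference solution by $\bar u_{k_0}=q^*$ and $\bar u_{l+1}=\Phi_l\bar u_l$. Then $0\le\bar u_l\le2\psi$ componentwise. For $l\le k_1$, we also have $\bar u_l\ge(1-Ch)^{l-k_0}\psi/K\ge\kappa\psi$.

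Taking differences in the first equation of (3) gives
$$\frac{\Delta r}{M_{11}}=-h(Ar+Bs+U)+\mu\Delta u+\xi,\qquad \xi:=-\sum(w+\Delta w)\Delta a-\frac{\Delta\langle\nu|x|\rangle_\sigma}{M_{11}}.\tag{10}$$
At the samples, $|\Delta\nu_i|\le|b||\Delta w|+C\omega(|\Delta a|+|\Delta b|)$. For heavy neurons, $\Delta\nu_i$ vanishes where $|x|>m^{-1/4}$. So a heavy neuron contributes $o(\omega^2)$ to $\sum_l|\xi_l|$, and a light neuron contributes $O(\omega^2)$. With (5) and the single-step bounds, we obtain
$$\textstyle\sum_l|\xi_l|=o(1),\qquad|\xi|+|\Delta u|\le Ch\Psi\sqrt m.\tag{11}$$

**Lemma C.3 (The affine part).** We have $\Psi\le C\psi$ and $\int|r|\le C\psi m^{-1/2}$. For $k_0\le l\le k$,
$$|r_l|\le C\psi m^{-1/2},\qquad\|u_l-\bar u_l\|_1\le C\psi^2 .$$
For $k_0\le l<k$, we have $|s_l|\le C\psi$. If also $l<k_1$, then $s_l\ge\kappa_1\psi$ for a constant $\kappa_1>0$.

*Proof.* Take $\ell^1$ norms in the recursion for $u$ and sum over time. By (7), (8) and (R3),
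$$\textstyle\sum_\sigma\int(G_\sigma+\iota)\lambda_\sigma|u_\sigma|\le\|u_{k_0}\|_1+\int\|g\|_1\le C\psi+C\sqrt\psi\,\Psi+\sum_\sigma\int V_\sigma .$$
Using (3) and (7) on the left, we get
$$\textstyle\sum_\sigma(G_{\sigma,0}+\iota)\int|s_\sigma|\le C\psi+C\sqrt\psi\,\Psi+\sum_\sigma\int V_\sigma .$$
In the two-sided case, only light neurons contribute to $V$, so $\int V=o(1)$. In the one-sided case, Lemma C.2 gives
$$\textstyle\int V\le\sum_i\max_l w_{i,l}^2\int|s|+o(1)+C\Psi^2\le G_0\int|s|+C\sqrt\psi\,\Psi,$$
and the term $G_0\int|s|$ cancels. In both cases $\Psi\le C\psi+C\sqrt\psi\,\Psi$. Thus $\Psi\le C\psi$.

Next, (10) gives
$$|r_{l+1}|\le(1-\kappa hm)|r_l|+C\big(h|Bs|+h|U|+|\Delta u|+|\xi|\big).$$
By (7) and (11), the last term is at most $Ch\psi\sqrt m$, and its sum over time is at most $C\psi\sqrt m$. Since $|r_{k_0}|\le C\zeta$, both bounds on $r$ follow.

Now (7) and (8) give $\|g\|_1\le C\psi^2$. Since $\Phi$ contracts by $1-\kappa h$ and $\|u_{k_0}-\bar u_{k_0}\|_1\le C\zeta$, we get the bound on $u-\bar u$. Finally, $s=\lambda\bar u+O(\psi^2)$ by (3). ∎

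Adding one term of size $O(h)$ to these sums will give (R3) at time $k$, once (R2) is known there. To control the kinks, we also need the signs of $s$ and $r$.

**Lemma C.4 (Approximate monotonicity).** We have $\int(s_\sigma)_-=o(1)$. In the one-sided case,
$$hA_lr_l\le-\kappa\psi h\,\mathbf 1_{l<k_1}+E_l,\tag{12}$$
where every sum of consecutive terms $E_l$ is $O(\psi^2)$.

*Proof.* By (1), $\Delta B=hps-h\sum aw\pi+\sum(b+\Delta b)\Delta a$. We have $|p|\le C$ by (3), and $B_{k_0}=o(1)$. Hence
$$B_l=-h\sum_{j=k_0}^{l-1}\sum_{I_\sigma}(aw\pi)_j+O(\psi).\tag{13}$$

*Two-sided case.* Only light neurons contribute to the sum in (13), so $B=o(\sqrt m)$ by Lemma C.2, (5) and Cauchy–Schwarz. For the same reason, $\int(V+|d|)=o(1)$. Thus $\int\|g\|_1=o(1)$, and therefore $\int\|u-\bar u\|_1=o(1)$. Since $\bar u\ge0$, equation (3) gives $\int s_-=o(1)$.

*One-sided case.* Here $U\ge0$ by (6). The tame terms in (13) have $aw\pi\le0$, and the other terms total $O(\psi)$ by (R5) and (5). Therefore
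$$-C\psi\le B\le C\psi\sqrt m.\tag{14}$$

We first bound $\int u_-$. We have $V+(1+G)d\ge\sum(w^2-C|wb|)\pi$. The tame terms of this sum are nonnegative, and the others have integral $O(\psi m^{-1/2})$ by (R5). By (14), $(Br)_+\le C\psi\sqrt m\,r_++C\psi|r|$. Since $u_{k_0}>0$, taking negative parts in the recursion for $u$ gives
$$\textstyle\int u_-\le C\int g_-\le C\psi\sqrt m\int r_++C\psi m^{-1/2}.$$

We next bound $\int d_+$. A tame neuron with $N\neq\emptyset$ and $|w_0|\le a_0$ has $\nu_i\le0$, and its kink is at most $C\psi\le1/\mu$. Its contribution to $d$ is thus nonpositive. The remaining contributions are bounded by (W4) with $\vartheta=1$, Lemma C.2 and (R5). This gives $\int d_+\le C\psi m^{-1/2}$. By (3),
$$\textstyle\int s_-\le C\psi\sqrt m\int r_++C\psi m^{-1/2}.\tag{15}$$

On the other hand, take positive parts in the recursion (10) and use $U\ge0$. Together with (14), this gives
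$$\textstyle m\int r_+\le C\int(Bs)_-+C\psi,\qquad\int(Bs)_-\le C\psi\sqrt m\int s_-+C\psi^2 .$$
Substituting into (15) yields $\int s_-\le C\psi^2\int s_-+C\psi m^{-1/2}$. Hence $\int s_-\le C\psi m^{-1/2}$ and $\int(Bs)_-\le C\psi^2$.

Finally, (10) gives $hAr\le\mu\Delta\bar u+E$ with
$$E=-\Delta r/M_{11}+\mu\Delta(u-\bar u)+h(Bs)_-+\xi .$$
The first two terms telescope. By Lemma C.3 and (11), consecutive sums of $E$ are therefore $O(\psi^2)$. Since $\Delta\bar u_l=-h(1+G)\lambda\bar u_l\le-\kappa\psi h\mathbf 1_{l<k_1}$, we obtain (12). ∎

## Appendix D. Movement of the Kinks

Put $t_l=\min\{h(l-k_0),1\}$.

**Lemma D.1.** Firm neurons satisfy (R4) and (R5) at time $k$.

*Proof.* *Case 1: the data are two-sided, or $w<0$.* Let $\beta=\operatorname{sgn}(w)b$. When $a,\beta>0$, the kink lies on the fixed side $\sigma'=-\sigma_i\operatorname{sgn}w\in\mathcal S$. Put $\tau=\tau_{\sigma'}$. At regular times, $N\ne\emptyset$ implies $\beta>0$, so
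$$\Delta\beta=h|w|(s-\pi),\qquad\Delta a=hwr+h|w|\pi'.$$
By (6), $\pi\le CF(t)+C\pi'/t$ for every $t>0$. Hence there is $\theta\in(0,1/K]$, depending on $K,\psi,F$ but not on $m$, such that
$$\pi\le\kappa_1\psi/2+\pi'/\theta.\tag{16}$$
We claim that, for $k_0\le l\le k$,
$$\beta_l\le\tau a_l,\qquad a_l\ge a_0/4+\kappa\theta\psi\,\omega t_l.\tag{17}$$
This holds at $k_0$ by Lemma B.2 and (5). Suppose it holds up to time $l<k$.

If $\beta_l\le(\tau-\frac1{2K})a_l$, the first inequality persists, because one step changes $a$ and $\beta$ by $O(h\omega)=o(a_0)$. Otherwise, (c) gives $\langle1\rangle_N\ge1/K$, so $\pi\ge1/(2K^2)>|s|$. Then (16) gives $\pi'>|r|$. Thus $\beta$ decreases and $a$ increases, and the first inequality again persists.

For the second inequality, Lemma C.3 and (16) show that every step before $k_1$ satisfies
$$\Delta(a+\theta\beta)\ge h|w|\big(\theta\kappa_1\psi/2-|r|\big)\ge\kappa\theta\psi h\omega .$$
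The quantity $a+\theta\beta$ starts above $a_0/2$ and is at most $(1+\theta\tau)a$, where $\theta\tau\le1$. This proves the second inequality up to time $k_1$. After $k_1$, the total decrease of $a$ is at most $C\omega\int|r|=o(\omega)$. This proves (17).

If $\beta_k>0$, the neuron is tame, by (17) and $|b_k|\le C\psi\omega$. If $\beta_k\le0$ and the data are one-sided, then $N=\emptyset$.

Now let $\beta_k\le0$ with two-sided data. We have $\pi=0$ at regular times with $\beta\le0$. Sum the steps since the last time at which $\beta$ was positive, or since $k_0$ if there is no such time. This gives
$$\textstyle\beta_k\ge-C\zeta\omega-C\omega\int s_- .$$
The integral vanishes if $k\le k_1$ and is $o(1)$ otherwise. By (5) and (17), $|\beta_k|=o(a_k)$. The kink therefore lies in the gap, and $N=\emptyset$.

Thus the neuron is tame at time $k$ in every case. This gives (R4), and the sum in (R5) does not change.

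*Case 2: the data are one-sided and $w>0$.* Such a neuron is tame only if $N=\emptyset$. By (R4), $\pi$ and $\pi'$ are $o(1)$ before $k_1$ and vanish afterwards. Lemmas B.2, C.3 and C.4 give, for $k_0\le l\le k$,
$$b_l\ge-C\zeta\omega+\kappa\psi\,\omega t_l,\qquad a_l\ge3a_0/4-o(\omega)\,t_l .$$
If $t_l\ge C'\zeta/\psi$ for a suitable constant $C'$, then $a_lx+b_l>0$ on $[0,K]$, so $N=\emptyset$.

At earlier times we have $l<k_1$, $a_l\ge a_0/2$ and $b_l\ge-Cm^{-\varepsilon/2}a_0$. This gives (R4). These times contribute at most $C\zeta\omega/\psi=o(m^{-1/2}\omega)$ to the sum in (R5). ∎

**Lemma D.2.** Soft neurons satisfy (R4) and (R5) at time $k$.

*Proof.* Soft neurons are heavy, so $a_k>0$ and $|b_k|\le m^{-1/4}a_k$. This settles the two-sided case. Assume that the data are one-sided. Put
$$\alpha=a_0/m,\qquad v=w-b,\qquad\tilde s_l=s_l-\pi_l\mathbf 1\{\text{not tame at time }l\}.$$
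By (R4) and Lemmas C.3 and C.4, we have $\int|\tilde s|\le C\psi$, $\int\tilde s_-=o(1)$, and $\tilde s_l\ge\kappa\psi$ for $l<k_1$.

Equation (1) gives $\Delta v=h\big(a(r-\pi')-v(s-\pi)\big)$. At tame times with $\pi>0$, we have $w<0$ and $v\le0$. Therefore
$$v_{l+1}\le(1-h\tilde s_l)v_l+ha_lr_l,\qquad b_{l+1}\ge(1+h\tilde s_l)b_l+h\tilde s_lv_l.\tag{18}$$

*Step 1: $v$ is almost decreasing.* Let $\Gamma_l^\pm=\prod_{j=k_0}^{l-1}(1\pm h\tilde s_j)\in[\frac12,2]$ and $\tilde v_l=v_l/\Gamma^-_l$. By (18),
$$\Delta\tilde v_l\le\frac{a_l}{A_l\Gamma^-_{l+1}}\cdot hA_lr_l .$$
The first factor lies in $[\kappa\alpha,C\alpha]$. Its total variation is $O(\alpha)$, because ${\rm TV}(a)\le Ca_0$, ${\rm TV}(A)\le C\sqrt m$ and ${\rm TV}(\Gamma^-)\le C$. Inserting (12) and summing by parts gives, for $k_0\le l\le j\le k$,
$$\tilde v_j\le\tilde v_l-\kappa\psi\alpha\,h\big(\min\{j,k_1\}-l\big)_++C\psi^2\alpha.\tag{19}$$

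*Step 2: a lower bound on the bias.* Let $X=h\sum_{k_0\le l<\min\{k,k_1\}}(\tilde v_l)_+$. The second inequality in (18) gives
$$\textstyle b_k/\Gamma_k^+\ge b_{k_0}+\frac14\int\tilde s_+\tilde v_+-4\int\tilde s_+\tilde v_--4\int\tilde s_-\tilde v_+ .$$
We estimate the four terms in turn.

- Since $\omega\le5m^{-1/2}a_0$, we have $|b_{k_0}|\le C\zeta\omega=o(\alpha)$.
- The first integral is at least $\kappa\psi X$.
- In the second integral, (19) gives $(\tilde v_l)_-\le(\tilde v_k)_-+C\psi^2\alpha$.
- The third integral involves only times $j\ge k_1$. Averaging (19) over $l\in[k_0,k_1)$ gives $(\tilde v_j)_+\le X+C\psi^2\alpha$ at these times.

Using $\int|\tilde s|\le C\psi$ and $\int\tilde s_-=o(1)$, we conclude that
$$b_k/\Gamma_k^+\ge\kappa\psi X-C\psi(\tilde v_k)_--C\psi^3\alpha.\tag{20}$$

*Step 3: non-tame times.* There is nothing to prove if the neuron is tame at time $k$. Otherwise $b_k<0$ and $(v_k)_-\le(w_k)_-\le|b_k|/\sqrt\psi$. The middle term in (20) is then $O(\sqrt\psi\,|b_k|)$ and can be absorbed on the left. It follows that
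$$|b_k|\le C\psi^3\alpha,\qquad X\le C\psi^2\alpha,\qquad(\tilde v_k)_-\le C\psi^2\alpha.\tag{21}$$
If $k\ge k_1$, then (19) with $j=k$ gives $\tilde v_l\ge\kappa\psi\alpha h(k_1-l)-C\psi^2\alpha$ for $l<k_1$. Summing yields $X\ge\kappa\psi\alpha-C\psi^2\alpha$, which contradicts (21) for small $\psi$. Hence $k<k_1$, which proves (R4).

The bound on $b$ in (21) applies equally at every earlier non-tame time $l$. At such times, $|w_l|+|b_l|\le2(\tilde v_l)_++\alpha$. The sum in (R5) is therefore at most
$$F(m^{-1/4})(2X+2\alpha)+Ch\omega=o(m^{-1/2}\omega),$$
where we used $\alpha\le m^{-1/2}\omega$. This proves (R5). ∎

**Proof of Theorem 4.** Lemmas C.2, D.1 and D.2 give (R1), (R4) and (R5) at time $k$. In particular, each neuron has $a_k>0$ or $N=\emptyset$. Hence $|\nu|\le\sum|wb|\le C\psi$ at the samples. By Lemma C.3 and (3), also $|u_k|+|p_k-p^*|\le C\psi$. This gives (R2), and (R3) follows from Lemma C.3. Since no constant depends on $k$, all times $k\ge k_0$ are regular by induction.

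Lemma B.2, (R1) and the proof of Lemma D.1 show that, at every time, each neuron is in one of two states. Either $a>0$ and its kink does not lie beyond the wall on any side in $\mathcal S$, or the data are one-sided and the neuron is active on all of $[0,K]$. This proves (i).

On $\sigma[m^{-1/4},K]$, the functions $\nu_i$ of heavy neurons vanish. The light neurons contribute at most $C\sum_{\rm light}\omega^2\le Cm^{-1/4}$. This proves (ii).

By Lemma C.2 and (R3), all parameters have finite total variation, so $W_k$ converges. The sequences $|r|$, $|s|$ and $|w|\pi$ are summable and hence tend to zero. By (6), $\langle|\nu|\rangle_\sigma\to0$. Now (3) gives $u\to0$ and $p\to p^*$, which proves (iii). ∎

**Remark D.3.** Kinks do reach samples in this regime. Consider a neuron from Case 1 of Lemma D.1 with $N=\emptyset$ throughout $[k_0,k_1)$. It has $\beta_{k_1}\ge\kappa\psi\omega$ and $a_{k_1}\le a_0+o(\omega)$, so (17) forces $a_0\ge\kappa\psi|w_0|$. Every neuron of Case 1 with smaller $a_0$ must therefore change its activation pattern. Under He initialization, the expected number of such neurons is of order $\psi\sqrt m$.

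## Appendix E. Inconsistency Proof

**Proof of Theorem 7.** In either topology, the moments of order at most two on each side are continuous at $P_\psi$. Hence so are $M_{Q,\sigma}$ and the coefficients of $f_Q^{\rm lin}$. Choose the neighborhood so small that
$$\lambda_{\min}(M_{Q,\sigma})>\tfrac12\lambda_{\min}(M_{P,\sigma}),\qquad\psi/2<\sigma q^{\rm opt}_{Q,\sigma}<2\psi .$$
We may also assume that the supports are bounded and, in the two-sided case, separated from $x=0$, both uniformly in $\psi\le1$. By the law of large numbers, a sample $D$ from $Q$ has the same properties with probability tending to one. We now verify (c) with constants that do not depend on $\psi$.

In case (A), choose $\tau''_\sigma<\tau'_\sigma<\tau_\sigma$ with $z_\sigma:=P(0<\sigma x<\tau''_\sigma)>0$. For $Q$ close enough to $P_\psi$, a coupling shows that $Q(0<\sigma x\le\tau''_\sigma)>z_\sigma/2$, and that $e_Q\ge e_0/2$ almost surely on $\{0<\sigma x\le\tau'_\sigma\}$. With probability tending to one, $D$ satisfies the same mass bound, and $e_D\ge e_0/4$ at its samples in this set. This gives (c) with $\tau'_\sigma$.

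In case (B), put $z_\sigma=\mathbb E_P[e_P;\,x=\sigma\delta_\sigma]$. Choose $\tau_\sigma>\delta_\sigma$ so close to $\delta_\sigma$ that $P$ satisfies
$$\mathbb E[e;\,x=\sigma\delta_\sigma]>z_\sigma/2,\qquad\mathbb E\big[(|e|+1)|x|^j;\ \delta_\sigma<\sigma x\le\tau_\sigma\big]<\delta_\sigma^jz_\sigma/4\quad(j=0,1).$$
These strict inequalities also hold for $P_\psi$, for all nearby $Q$, and, with probability tending to one, for $D$. They imply (c) for large $K$. The mass bound in (c) follows from the first inequality because the residuals are bounded.

We have thus found $K\ge4$, independent of $\psi$, such that (b)–(d) and the support conditions in (a) hold with probability tending to one, with $2\psi$ in place of $\psi$. Set $\psi_1=\min\{1,\psi_0/2\}$. In both cases, $e_Q$ has positive mean on a set of inputs. So $f_Q^{\rm lin}$ is not the conditional mean, and $R_Q(f_Q^{\rm lin})>R_Q^*$.

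It remains to choose $F$. Fix $\eta'>0$, and choose $t_j\downarrow0$ with $Q(|x|\le t_j)\le4^{-j}\eta'$ for $j\ge1$. By Markov's inequality, with probability at least $1-\eta'$ we have $D(|x|\le t_j)\le2^{-j}$ for all $j$. Let $F=2^{-j}$ on $(t_{j+1},t_j]$ and $F=1$ beyond $t_1$. Recall that $\psi_0$, $C_{\rm lr}$ and $C_1$ do not depend on $F$. Since $\eta'$ is arbitrary and $m_n\to\infty$, conclusion (ii) of Theorem 4 holds with probability tending to one.

Fix $t>0$. For large $n$, conclusion (ii) gives, simultaneously for all $k$,
$$\sqrt{2R_Q(f_{W_k})}\ge\min_g\big\|(y-g(x))\mathbf 1_{|x|\ge t}\big\|_{L^2(Q)}-C_1m_n^{-1/4},$$
where $g$ ranges over the functions that are affine on each side. As $t\to0$, the truncated moments converge to those of $Q$. Since the matrices $M_{Q,\sigma}$ are invertible, the minimum tends to $\sqrt{2R_Q(f_Q^{\rm lin})}$. Choosing $t$ small enough completes the proof. ∎

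## References

E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *Journal of Machine Learning Research* 26, 2025. arXiv:2401.10791.

T. Do, A. Jentzen, and A. Riekert. Non-convergence to the optimal risk for Adam and stochastic gradient descent optimization in the training of deep neural networks. arXiv:2503.01660, 2025.

S. Drews and M. Kohler. On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent. *Annals of the Institute of Statistical Mathematics*, 2024.

K. He, X. Zhang, S. Ren, and J. Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. *ICCV*, 2015.

D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *Journal of Machine Learning Research* 23(181):1–82, 2022. arXiv:2002.04861.

H. Maennel, O. Bousquet, and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

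I. Steinwart. A sober look at neural network initializations. arXiv:1903.11482, 2019.

F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, and J. Bruna. Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*, 2019. arXiv:1906.07842.
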